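# Sharp Error Bounds for Viscosity Approximation Methods in Smooth Reflexive Banach Spaces with Opial's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Viscosity methods with a Meir–Keeler contraction $f$ are known to converge strongly to a distinguished zero $x^*$ of an accretive operator when the space is reflexive and has a weakly continuous duality mapping. We determine how much survives without weak continuity. In every smooth reflexive space with Opial's condition, we bound the asymptotic error in terms of a seminorm that measures the failure of weak continuity. Suppose, in particular, that the norm is smooth, has the uniform Opial property and lies between $|\cdot|$ and $K|\cdot|$, where $|\cdot|$ has a weakly continuous duality mapping with gauge $t^{p-1}$. Then the asymptotic error for a $\lambda$-contraction $f$ is at most $(K^q-1)^{1/q}|f(x^*)-x^*|/(1-\lambda)$, where $1/p+1/q=1$. For every $1<p<\infty$, every $K>1$ and all admissible parameter sequences, we construct an example on $\ell_p$ in which equality holds. The same bound is valid and attained for uniformly asymptotically regular nonexpansive semigroups.

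**Keywords** Viscosity approximation · Accretive operator · Duality mapping · Opial's condition · Renorming · Best constant

**Mathematics Subject Classification** 47H06 · 47H09 · 47H20 · 47J25 · 46B03

## 1 Introduction

In what follows, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. The space is *smooth* if for each $x\ne0$ there is exactly one $j(x)\in X^*$ with $\|j(x)\|=1$ and $\langle x,j(x)\rangle=\|x\|$. We put $j(0)=0$. A *gauge* is an increasing homeomorphism $\varphi$ of $[0,\infty)$. A smooth space has a *weakly continuous duality mapping* with gauge $\varphi$ if $J_\varphi(x)=\varphi(\|x\|)j(x)$ is sequentially continuous from the weak to the weak* topology.

An operator $A\subset X\times X$ is *accretive* if each resolvent $J_r=(I+rA)^{-1}$, $r>0$, is single-valued and nonexpansive on $R(I+rA)$. It is *$m$-accretive* if these ranges equal $X$. We always assume that
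$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA),\qquad A^{-1}0\neq\emptyset .$$

In 1967, Browder [1] and Halpern [2] showed that anchored approximations of a nonexpansive mapping converge strongly in Hilbert spaces. Reich proved the strong convergence of $J_rx$ as $r\to\infty$ in reflexive spaces with a weakly continuous duality mapping [3], and then in uniformly smooth spaces [4]. Kohlenbach and Sipoş [5] gave a quantitative version for spaces that are both uniformly smooth and uniformly convex.

In 2000, Moudafi [6] replaced the anchor by a contraction $f:C\to C$, and Suzuki [7] later allowed Meir–Keeler contractions. For a nonexpansive $T:C\to C$ with $Fix(T)\ne\emptyset$, the implicit method is
$$x_t=tf(x_t)+(1-t)Tx_t,\qquad 0<t<1. \tag{1.1}$$
Takahashi [8] studied the proximal scheme
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}x_n \tag{1.2}$$
under a uniformly Gâteaux differentiable norm. Song et al. [9] considered, for constant $f$,
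$$x_{n+1}=J_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big). \tag{1.3}$$
Here $\alpha_n\in(0,1)$ and $r_n>0$ satisfy

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $r_n\to\infty$.

In 2016, Sunthrayuth, Cho and Kumam [10, Theorems 3.1–3.3] treated (1.1)–(1.3) for Meir–Keeler contractions in reflexive spaces with a weakly continuous duality mapping. With $F=Fix(T)$ or $F=A^{-1}0$, the three methods converge strongly to the solution $x^*\in F$ of
$$\langle f(x^*)-x^*,j(z-x^*)\rangle\le0,\qquad \forall z\in F. \tag{1.4}$$
Their argument uses Opial's condition to locate weak cluster points, and weak continuity to pass to the limit in the duality pairing. Some geometric hypothesis is needed. Zavidovique [11] shows that (1.1), with constant $f$, can diverge in a nonsmooth plane, although it converges in smooth finite-dimensional spaces.

In this paper, we keep smoothness and Opial's condition and compute the cost of giving up weak continuity. Following the stability theory of the fixed point property (see Bynum [12]), we consider norms with
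$$|x|\le\|x\|\le K|x|,\qquad\forall x\in X, \tag{1.5}$$
where $(X,|\cdot|)$ is reflexive and has a weakly continuous duality mapping with gauge $t^{p-1}$, $1<p<\infty$. Accretivity and contractivity refer to $\|\cdot\|$. If $\|\cdot\|$ is smooth and has the uniform Opial property, and $f$ is a $\lambda$-contraction, we prove that
$$\limsup_{n\to\infty}\|x_n-x^*\|\le\frac{\kappa}{1-\lambda}\,|f(x^*)-x^*|,\qquad \kappa:=(K^q-1)^{1/q},\quad q:=\frac p{p-1}. \tag{1.6}$$
We then construct examples in which (1.6) is an equality, for any prescribed parameters satisfying (C1) and (C2). Thus the worst error caused by a distortion $K=1+\varepsilon$ in this class has exact order $\varepsilon^{1-1/p}$. It is determined by the gauge, and no modulus of smoothness of either norm enters.

Estimate (1.6) follows from a bound valid in all smooth reflexive spaces with Opial's condition, which contains the three theorems of [10]. We know of no earlier error estimate of this kind. Section 4 treats semigroups. Section 5 shows that weak convergence can fail under our hypotheses and that smoothness cannot be omitted.

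## 2 Preliminaries

We write $B(z,\rho)$ for closed balls. In a smooth space, $(v,x)\mapsto\langle v,j(x)\rangle$ is norm continuous on $X\times(X\setminus\{0\})$.

The space satisfies *Opial's condition* if $w_k\rightharpoonup w\ne z$ implies $\limsup\|w_k-w\|<\limsup\|w_k-z\|$. It has the stronger *uniform Opial property* [13] if for every $c>0$ there is $r>0$ such that $\liminf\|w_k+w\|\ge1+r$ whenever $w_k\rightharpoonup0$, $\liminf\|w_k\|\ge1$ and $\|w\|\ge c$.

**Lemma 2.1** (Lim and Xu [14]) *Let $J_\varphi$ be weakly continuous and $\Phi(t)=\int_0^t\varphi$. If $w_k\rightharpoonup w$, then for all $z\in X$,*
$$\limsup\Phi(\|w_k-z\|)=\limsup\Phi(\|w_k-w\|)+\Phi(\|w-z\|).$$

In particular, such a space has the uniform Opial property.

**Lemma 2.2** (Opial [15]) *Let $X$ satisfy Opial's condition and let $T:C\to C$ be nonexpansive. If $w_k\rightharpoonup w$ and $w_k-Tw_k\to0$, then $Tw=w$.*

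**Lemma 2.3** (Stegall [16]) *Let $g$ be a bounded continuous real function on a nonempty closed bounded subset of a reflexive space. There are continuous linear functionals $\ell$ of arbitrarily small norm such that $g+\ell$ has a strong maximum, that is, a maximizer to which every maximizing sequence converges in norm.*

A mapping $f:C\to C$ is a *Meir–Keeler contraction* if for every $\varepsilon>0$ there is $\delta>0$ such that $\varepsilon\le\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$. A *modulus* of $f$ is a gauge $\eta$ such that $t-\eta(t)$ is nondecreasing and
$$\|f(x)-f(y)\|\le\|x-y\|-\eta(\|x-y\|).$$
A modulus is $1$-Lipschitz, and a $\lambda$-contraction has the modulus $(1-\lambda)t$.

Every Meir–Keeler contraction on $C$ has a modulus. Indeed, let $k(s)$ be the supremum of $\|f(x)-f(y)\|/\|x-y\|$ over $\|x-y\|\ge s$, with $\sup\emptyset=0$. Suzuki [7] proved that $k(s)<1$ for $s>0$, so we may take $\eta(t)=\int_0^t(1-k(s))\,ds$.

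We put $b(x)=f(x)-x$. Then
$$\langle b(x)-b(y),j(x-y)\rangle\le-\eta(\|x-y\|). \tag{2.1}$$

**Definition 2.4** Let $X$ be smooth. For $0<\delta<1$, let $\mathcal S_\delta$ be the set of weakly convergent sequences of unit vectors $w_k\rightharpoonup w$ with $\liminf\|w_k-w\|\ge1-\delta$. The *defect* of $v\in X$ is
$$\vartheta(v)=\lim_{\delta\downarrow0}\ \sup_{\{w_k\}\in\mathcal S_\delta}\ \limsup_{k\to\infty}|\langle v,j(w_k)\rangle| .$$
Again $\sup\emptyset=0$. The defect is a seminorm with $\vartheta(v)\le\|v\|$.

**Lemma 2.5** *Let $\|\cdot\|$ be smooth.*

(i) *If $\|\cdot\|$ has a weakly continuous duality mapping, with any gauge, then $\vartheta=0$.*

(ii) *In the setting of (1.5), $\vartheta(v)\le \frac{2^p}{p}K(K^p-1)^{1/q}|v|$.*

(iii) *If, in the setting of (1.5), $\|\cdot\|$ has the uniform Opial property, then $\vartheta(v)\le\kappa|v|$.*

*Proof* Let $\{w_k\}\in\mathcal S_\delta$ have weak limit $w$. In (i), Lemma 2.1 gives $\Phi(\|w\|)\le\Phi(1)-\Phi(1-\delta)$. Hence $\lim|\langle v,j(w_k)\rangle|\le\|v\|\varphi(\|w\|)/\varphi(1)$ tends to zero uniformly as $\delta\to0$.

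For (ii) and (iii), we may assume $K>1$ and $|v|=1$. Put $m=\limsup|\langle v,j(w_k)\rangle|$ and $a=|w|$. Passing to a subsequence and changing the sign of $v$ if necessary, let $\langle v,j(w_k)\rangle\to m$ and $|w_k-w|\to c$. Then $Kc\ge1-\delta$. Lemma 2.1 gives $c^p+a^p\le1$ and, for $\tau>0$,
$$(1+\tau m)^p\le\limsup\|w_k+\tau v\|^p\le K^p\big(1-a^p+(a+\tau)^p\big). \tag{2.2}$$

The right-hand side increases with $a$, and $a^p\le1-(1-\delta)^pK^{-p}$. Taking $\tau=(1-K^{-p})^{1/p}$ and letting $\delta\to0$, we obtain $1+p\tau\vartheta(v)\le1+2^p(K^p-1)$. This is (ii).

Under the uniform Opial property, $a\to0$ uniformly as $\delta\to0$. Thus $1+\tau\vartheta(v)\le K(1+\tau^p)^{1/p}$. For $\tau=\kappa^{q-1}$ the right-hand side equals $1+\kappa^q$, which proves (iii). □

We denote the upper right Dini derivative by $D^+$.

**Lemma 2.6** *Let $V(s)-Ms$ be nonincreasing on $[s_0,s_1]$. Suppose that $D^+V(s)\le L$ whenever $s_0<s<s_1$ and $V(s)>\theta$. Then*
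$$V(s_1)\le\max\big\{V(s_0)+L(s_1-s_0),\ \theta+\max\{L,0\}(s_1-s_0)\big\}.$$

*Proof* If $V>\theta$ everywhere, put $s'=s_0$. Otherwise put $s'=\sup\{s:V(s)\le\theta\}$; the monotonicity assumption then gives $V(s')\le\theta$. In both cases, Lebesgue's theorem for monotone functions yields $V(s_1)-V(s')\le\int_{s'}^{s_1}V'\le L(s_1-s')$. □

To treat resolvents and semigroups together, consider nonexpansive mappings $T_n:C\to C$ and a nonempty set $F\subset\bigcap_nFix(T_n)$ with the following property:

(Z) If $n_k\to\infty$ and $\{w_k\}\subset C$ is bounded, then all weak cluster points of $\{T_{n_k}w_k\}$ lie in $F$.

In a reflexive space, (Z) and the Eberlein–Šmulian theorem show that $F\cap B(z,\rho)$ is weakly compact. If $z\in F$ and $\eta(\rho)\ge\|b(z)\|$, then $C\cap B(z,\rho)$ is invariant under $f$ and all $T_n$.

Since our sequences need not converge, we cannot obtain $x^*$ as their limit. We use instead the device of cutting a small piece from a minimal set, familiar from Namioka and Asplund [17].

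**Lemma 2.7** *Let $X$ be smooth and reflexive, let (Z) hold, and let $f$ be a Meir–Keeler contraction. Then (1.4) has exactly one solution in $F$.*

*Proof* Uniqueness follows from (2.1). For existence, fix an invariant set $C_0=C\cap B(z_0,\rho)$ with $z_0\in F$ and $\rho>0$. Put $M=2\rho$ and $F_0=F\cap C_0$. For $y\in F_0$, $z\in F$ and $h>0$, define
$$m(y,z,h)=\sup\{\langle b(x),j(x'-z)\rangle:\ x,x'\in C_0\cap B(y,Mh)\},$$
$$S(y,h)=\{y'\in B(y,Mh):\ \|y'-z\|\le\|y-z\|+h\,m(y,z,h)\ \ \forall z\in F\}.$$
The set $S(y,h)$ is weakly closed, and
$$y'\in F_0\cap S(y,h)\ \Longrightarrow\ S(y',h')\subset S(y,h+h'). \tag{2.3}$$
Also, $m(y,z,h)\to\langle b(y_1),j(y_1-z)\rangle$ as $y\to y_1\ne z$ and $h\to0$.

Call a nonempty weakly compact set $G\subset F_0$ *viable* if it meets $S(y,h)$ for all $y\in G$ and $0<h\le1$. The set $F_0$ is viable. Indeed, for $x'=y+hb(y)$ we have
$$\|x'-z\|\le\|y-z\|+h\langle b(y),j(x'-z)\rangle,$$
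so every weak cluster point of $\{T_nx'\}$ belongs to $F_0\cap S(y,h)$. By weak compactness and Zorn's lemma, there is a minimal viable set $G$.

Suppose that $d=\operatorname{diam}G>0$. By Lemma 2.3, some function $\|y-y'\|+\ell_1(y)+\ell_2(y')$ has a strong maximum on $G\times G$ at a point $(y_1,y_2)$, where $\|\ell_i\|\le1/4$ and $M\|\ell_i\|<\eta(d/2)/2$. Then $\|y_1-y_2\|\ge d/2$. By (2.1), after exchanging the indices if necessary,
$$\langle b(y_1),j(y_1-y_2)\rangle\le-\eta(d/2)/2<-M\|\ell_1\|.$$

The convex function $g(y)=\|y-y_2\|+\ell_1(y)$ has a strong maximum on $G$ at $y_1$. Hence, for small $\delta,h_0>0$, we have $g\le g(y)$ on $S(y,h)$ whenever $y\in G$, $g(y)>g(y_1)-2\delta$ and $h\le h_0$. We may also arrange that $g(y_2)\le g(y_1)-\delta$ and $2Mh_0\le\delta$.

Then $G'=\{y\in G:g(y)\le g(y_1)-\delta\}$ is a nonempty, weakly compact, proper subset of $G$. Since $g$ is $2$-Lipschitz, $G\cap S(y,h)\subset G'$ for all $y\in G'$ and $h\le h_0$. By (2.3), $G'$ is viable, contrary to minimality.

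Therefore $G=\{x^*\}$, and $m(x^*,z,h)\ge0$ for all $z\in F$ and $0<h\le1$. Letting $h\to0$ gives (1.4). □

## 3 Main Results

**Theorem 3.1** *Let $X$ be a smooth reflexive Banach space with Opial's condition. Let $\{T_n\}$ and $F$ satisfy (Z), let $f:C\to C$ be a Meir–Keeler contraction with modulus $\eta$, and assume (C1). Starting from $x_1\in C$, generate $\{x_n\}$ by one of the schemes*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n,\qquad x_{n+1}=T_n\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big). \tag{3.1}$$
*Then the solution $x^*$ of (1.4) satisfies*
$$\eta\Big(\limsup_{n\to\infty}\|x_n-x^*\|\Big)\le\vartheta\big(f(x^*)-x^*\big). \tag{3.2}$$

*Proof* Choose $\rho\ge1$ so that $C_0=C\cap B(x^*,\rho)$ contains $x_1$ and is invariant under $f$ and all $T_n$. Put $M=2\rho$, and write the scheme as $x_{n+1}=W_nx_n$.

For a point $x$ entering step $n$, put $x'=T_nx$ in the first scheme and $x'=x$ in the second. Put $\hat x=\alpha_nf(x)+(1-\alpha_n)x'$, so that $W_nx$ is $\hat x$ or $T_n\hat x$. For $x,y\in C_0$ and $z\in F$, we have $\|x'-z\|\le\|x-z\|$ and
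$$\|W_nx-W_ny\|\le\|x-y\|-\alpha_n\eta(\|x-y\|), \tag{3.3}$$
$$\|W_nx-z\|\le\|\hat x-z\|\le\|x-z\|+\alpha_n\langle f(x)-x',j(\hat x-z)\rangle\le\|x-z\|+M\alpha_n. \tag{3.4}$$

Take $n_k\to\infty$ with $\|x_{n_k}-x^*\|\to\limsup\|x_n-x^*\|$. Put $\Lambda_n=\sum_{i<n}\alpha_i$. For $s\in\mathbb R$ and large $k$, let $n_k(s)$ be the largest $n$ with $\Lambda_n\le\Lambda_{n_k}+s$. Then $n_k(0)=n_k$ and $n_k(s)\to\infty$. For $s<s'$, the sum of the $\alpha_n$ over $n_k(s)\le n<n_k(s')$ tends to $s'-s$.

All limits in $k$ below are taken along a fixed free ultrafilter. The weak topology is metrizable on bounded subsets of a separable reflexive subspace. Hence any finitely many such limits, scalar or weak, are also limits along a common subsequence.

*Step 1.* First, we estimate a short orbit started in $F$. Fix $s\in\mathbb R$, $h>0$ and $y\in F\cap C_0$. Define
$$y_{k,n_k(s)}=y,\qquad y_{k,n+1}=W_ny_{k,n},\qquad y_k(\tau)=y_{k,n_k(s+\tau)}.$$
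Let $y^+$ be the weak limit of $y_k(h)$. We claim that
$$y^+\in F,\qquad \lim_k\|y_k(h)-y^+\|\le h\big(\vartheta(b(y))+2Mh\big). \tag{3.5}$$

Each of the points $y_{k,n}$ and $\hat y_{k,n}$ is within $M(\alpha_{n-1}+\alpha_n)$ of $T_{n-1}C_0\cup T_nC_0$. By (Z), if one such point is selected for each $k$, the weak limit lies in $F$. In particular, $y^+\in F$.

For $n_k(s)\le n<n_k(s+h)$, inequality (3.4) with $z=y$ shows that $y_{k,n}$, $y'_{k,n}$ and $\hat y_{k,n}$ are within $Mh+o(1)$ of $y$. Therefore, uniformly in these $n$,
$$\|f(y_{k,n})-y'_{k,n}-b(y)\|\le2Mh+o(1). \tag{3.6}$$

Put $c(\tau)=\inf_{z\in F}\lim_k\|y_k(\tau)-z\|$. Then $c(0)=0$, and $c(\tau)-M\tau$ is nonincreasing by (3.4). We show that
$$D^+c(\tau)\le\vartheta(b(y))+2Mh\qquad\text{if }0<\tau<h\text{ and }c(\tau)>0. \tag{3.7}$$
It suffices to consider small $\varepsilon>0$ with $c(\tau+\varepsilon)\ge c(\tau)$. Choose $z\in F$ with $\lim_k\|y_k(\tau)-z\|\le c(\tau)+\varepsilon^2$. Among the points $\hat y_{k,n}$ with $n_k(s+\tau)\le n<n_k(s+\tau+\varepsilon)$, let $v_k$ maximize $\langle b(y),j(\hat y_{k,n}-z)\rangle$. Summing (3.4) and using (3.6), we get
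$$c(\tau+\varepsilon)\le c(\tau)+\varepsilon^2+\varepsilon\Big(\lim_k\langle b(y),j(v_k-z)\rangle+2Mh\Big). \tag{3.8}$$
Applying (3.4) before and after the selected step gives
$$\lim_k\|v_k-z\|\le c(\tau)+\varepsilon^2+M\varepsilon,$$
$$\lim_k\|v_k-z'\|\ge c(\tau+\varepsilon)-M\varepsilon\ge c(\tau)-M\varepsilon,\qquad\forall z'\in F.$$
The second inequality applies both to $z$ and to the weak limit of $\{v_k\}$. Thus, along a subsequence realizing these limits and the one in (3.8), the vectors $(v_k-z)/\|v_k-z\|$ form an element of $\mathcal S_\delta$, where
$$1-\delta=\frac{c(\tau)-M\varepsilon}{c(\tau)+\varepsilon^2+M\varepsilon}.$$
Since $\delta\to0$ as $\varepsilon\to0$, (3.8) implies (3.7).

Lemma 2.6 with $\theta=0$ now gives $c(h)\le h(\vartheta(b(y))+2Mh)$. By Opial's condition,
$$\lim_k\|y_k(h)-y^+\|=c(h), \tag{3.9}$$
and (3.5) follows.

*Step 2.* Next, fix $0<\sigma\le1$ and put $G=F\cap B(x^*,\sigma)$. We show that if $y\in G$, then $y^+\in G$ for all sufficiently small $h$, depending on $y$.

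If $\|y-x^*\|<\sigma$, this follows from $\|y^+-y\|\le Mh$. If $\|y-x^*\|=\sigma$, then (1.4) and (2.1) give
$$\langle b(y),j(y-x^*)\rangle\le-\eta(\sigma)<0.$$
By smoothness, $\langle f(x)-x',j(\hat x-x^*)\rangle<0$ whenever $x,x',\hat x$ are close enough to $y$. For small $h$ and large $k$, (3.4) therefore gives $\|y_k(h)-x^*\|\le\sigma$. Hence $y^+\in G$.

*Step 3.* Finally, we compare the two orbits. Put
$$V(s)=\min_{y\in G}\lim_k\|x_{n_k(s)}-y\|,\qquad s\in\mathbb R.$$
The minimum exists because $G$ is weakly compact and the minimized function is convex and continuous. We have $0\le V\le M$, and $V(s)-Ms$ is nonincreasing by (3.4).

Fix $s$, start the orbit of Step 1 at a minimizer $y$, and put $d_h=\lim_k\|x_{n_k(s+h)}-y_k(h)\|$. By (3.3), the distance between the two orbits is nonincreasing and $d_h+h\eta(d_h)\le V(s)$. Since $\eta$ is $1$-Lipschitz, this implies
$$d_h\le V(s)-\frac h{1+h}\,\eta(V(s)).$$
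For small $h$, Step 2 allows us to use $y^+$ in the definition of $V(s+h)$. By (3.5),
$$V(s+h)\le d_h+h\big(\vartheta(b(y))+2Mh\big).$$
As $\|b(y)-b(x^*)\|\le2\sigma$, we conclude that
$$D^+V(s)\le-\eta(V(s))+\vartheta(b(x^*))+2\sigma.$$

Apply Lemma 2.6 on $[s_0,0]$ with $\theta=\eta^{-1}(\vartheta(b(x^*))+3\sigma)$ and $L=-\sigma$, and let $s_0\to-\infty$. We obtain $V(0)\le\theta$, so $\limsup\|x_n-x^*\|\le\theta+\sigma$. Letting $\sigma\to0$ proves (3.2). □

**Theorem 3.2** *Let $X$ be a smooth reflexive Banach space with Opial's condition, and let $f:C\to C$ be a Meir–Keeler contraction with modulus $\eta$. Put $e=\limsup_{t\to0}\|x_t-x^*\|$ for (1.1). For (1.2) or (1.3), assume (C1) and (C2) and put $e=\limsup_n\|x_n-x^*\|$. Then*
$$\eta(e)\le\vartheta\big(f(x^*)-x^*\big).$$
*In the setting of (1.5), if $\|\cdot\|$ also has the uniform Opial property, then*
$$\eta(e)\le(K^q-1)^{1/q}\,|f(x^*)-x^*|. \tag{3.10}$$

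*Proof* Since $(w-J_rw)/r\in AJ_rw$, we have $\|J_1J_rw-J_rw\|\le\|w-J_rw\|/r$. By (C2) and Lemma 2.2, $T_n=J_{r_n}$ and $F=A^{-1}0$ satisfy (Z). So Theorem 3.1 applies to (1.2) and (1.3).

For (1.1), let $A=I-T$. This operator is accretive and satisfies the range condition by the contraction principle. The point $x_t$ is fixed by
$$J_r\big(\alpha f+(1-\alpha)I\big),\qquad\alpha=\sqrt t,\quad r=(1-t)/\sqrt t.$$
By (3.3), all orbits of this mapping converge to $x_t$.

Given $t_k\to0$, run (1.3) in consecutive blocks, using in block $k$ the parameters belonging to $t_k$. Give the block at least $1/\sqrt{t_k}$ steps, and enough steps to end within $1/k$ of $x_{t_k}$. Then (C1) and (C2) hold, so the bound for (1.3) applies to $\limsup_k\|x_{t_k}-x^*\|$. As $\{t_k\}$ was arbitrary, it applies to (1.1).

Inequality (3.10) follows from Lemma 2.5(iii). □

**Remark 3.3** By Lemma 2.5(i), Theorem 3.2 contains [10, Theorems 3.1–3.3] for every gauge.

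Opial's condition was used only to verify (Z) and in (3.9). If $X$ is smooth and uniformly convex instead, Browder's demiclosedness principle [18] replaces Lemma 2.2. The left side of (3.9) is then at most $2c(h)$, by weak lower semicontinuity of the norm, and we get $\eta(e)\le2\vartheta(b(x^*))$.

By Lemma 2.5(ii), it follows that $\eta(e)=O((K-1)^{1/q})\,|b(x^*)|$ as $K\to1$ for all smooth norms in (1.5) that satisfy Opial's condition or are uniformly convex. We determine the exact constant only under the uniform Opial property.

We now prove the matching lower bound. Write $\ell_p=\mathbb R\times\ell_p$, with elements $x=(s,y)$, usual norm $|x|=(|s|^p+|y|^p)^{1/p}$ and $e_0=(1,0)$. The unit vectors of the second factor are $e_1,e_2,\dots$.

**Theorem 3.4** *Let $1<p<\infty$ and $K>1$. There is a Fréchet differentiable norm $\|\cdot\|$ on $\ell_p$ that satisfies (1.5), has the uniform Opial property, and has the following further property.*

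*For all sequences satisfying (C1) and (C2), there is a Lipschitz $m$-accretive operator $A$ with $A^{-1}0=\{0\}$ such that, for every $u\in\mathbb R$, every $\lambda\in[0,1)$ and $f(x)=ue_0+\lambda x$,*
$$e=\frac{(K^q-1)^{1/q}}{1-\lambda}\,|u|.$$
*This holds for (1.2) and (1.3) from every starting point, and for (1.1) with $T=J_1$. Thus (3.10) is an equality in all three cases.*

*Proof* *Step 1.* First, we define the norm. Choose $0<\mu<\kappa^{q-1}$ with $\kappa\mu\le\min\{K-1,1/8\}$, and put
$$E(y)=\sum_{k\ge1}2^{-k}|y_k|^p,\qquad [y]=(|y|^p+E(y))^{1/p},\qquad\omega(y)=\mu([y]-|y|).$$
Then $[\,\cdot\,]$ is a weighted $\ell_p$ norm with $[y]\le2|y|$. For $y\neq0$,
$$0<\omega(y)\le\mu\,d(y)\le\mu|y|,\qquad d(y):=E(y)/|y|^{p-1}. \tag{3.11}$$
Define
$$\|(s,y)\|=\begin{cases}K|(s,y)|,& |s|\ge\kappa^{q-1}|y|,\\[2pt] |y|+\kappa|s|,&\omega(y)\le|s|\le\kappa^{q-1}|y|,\\[2pt] |y|+\kappa\dfrac{s^2+\omega(y)^2}{2\omega(y)},&|s|<\omega(y).\end{cases} \tag{3.12}$$
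The last line rounds off the corner at $s=0$ over a width that tends to zero along the unit vectors $e_k$.

The function (3.12) is the larger of
$$N_1(s,y)=\max\{a|s|+c|y|:\ a\ge0,\ 0\le c\le1,\ a^q+c^q\le K^q\},$$
$$N_2(s,y)=\max_{|c|\le1}\Big\{|y|+\kappa cs+\tfrac12\kappa(1-c^2)\omega(y)\Big\}.$$
Each expression defining $N_2$ is a linear function plus a convex combination of $|y|$ and $[y]$. So (3.12) is convex, and it is clearly even and positively homogeneous. Hölder's inequality gives $|x|\le N_1(x)\le K|x|$. In the third region, $\|x\|\le(1+\kappa\mu)|y|\le K|x|$. Hence $\|\cdot\|$ is a norm satisfying (1.5).

Away from the origin, the three expressions in (3.12) are continuously differentiable near their regions. The first two agree to first order on their common boundary, which is the equality case of $|y|+\kappa|s|\le K|(s,y)|$. The last two differ by $\kappa(\omega-|s|)^2/(2\omega)$, so they also agree to first order on their common boundary. Thus the norm is Fréchet differentiable.

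We have $\|(s,y)\|\le K|s|+|y|+\kappa\omega(y)/2$. Along a weakly null sequence $\{w_k\}$, both $s$ and $\omega(y)$ tend to zero, so $\|w_k\|-|w_k|\to0$. Therefore
$$\liminf\|w_k+w\|^p\ge\liminf|w_k+w|^p\ge\liminf\|w_k\|^p+K^{-p}\|w\|^p.$$
This gives the uniform Opial property.

*Step 2.* Next, we construct a family of accretive operators. Let $1=a_1>a_2>\cdots\to0$, and let $k_1<k_2<\cdots$ be positive integers. Define an odd, $1$-Lipschitz curve $\gamma:\mathbb R\to\ell_p$ by $\gamma(s)=0$ for $s\ge1$ and
$$\gamma(s)=\min\{s-a_{i+1},\,a_i-s\}\,e_{k_i},\qquad a_{i+1}\le s\le a_i.$$
With $Dy=(2^{-k}y_k)_k$, put
$$A(s,y)=\big(s,\ Dy-\kappa\gamma(s)\big). \tag{3.13}$$
This operator is Lipschitz and its only zero is $0$.

If two points have difference $x=(s,y)\ne0$, their images have difference $v=(s,Dy-\kappa g)$ with $|g|\le|s|$. We claim that
$$\|x\|^{p-1}\langle v,j(x)\rangle\ge E(y)/4. \tag{3.14}$$
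Recall that $\langle v,j(x)\rangle$ is the derivative of the norm at $x$ in the direction $v$.

In the first region, $|s|^{p-1}\ge\kappa|y|^{p-1}$. The left side of (3.14) is therefore at least
$$K^p\big(|s|^p+E(y)-\kappa|s||y|^{p-1}\big)\ge E(y).$$

In the second region, $\langle v,j(x)\rangle\ge d(y)-\kappa|g|+\kappa|s|\ge d(y)$.

In the third region, put $\theta=\kappa\mu(1-s^2/\omega(y)^2)/2\in[0,1/2]$. Then $\langle v,j(x)\rangle$ equals $\kappa s^2/\omega(y)$ plus the derivative of $(1-\theta)|\cdot|+\theta[\,\cdot\,]$ at $y$ in the direction $Dy-\kappa g$. The derivative of $[\,\cdot\,]$ in the direction $Dy$ is nonnegative. By (3.11),
$$\langle v,j(x)\rangle\ge d(y)/2-2\kappa|s|\ge(1/2-2\kappa\mu)\,d(y)\ge d(y)/4.$$

Since $\|x\|\ge|y|$, (3.14) holds in every region, and $A$ is accretive. It is $m$-accretive because
$$J_r(s,y)=\Big(\frac s{1+r},\ (I+rD)^{-1}\Big(y+r\kappa\gamma\Big(\frac s{1+r}\Big)\Big)\Big). \tag{3.15}$$

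*Step 3.* Finally, we adapt $\gamma$ to the parameters. Put $\varepsilon_i=2^{-k_i}+a_{i+1}$ and $L_i(s,y)=\kappa s+y_{k_i}$. For $x=(s,y)$ with $|s|\le a_i/2$, the definition of $\gamma$ gives
$$|L_i(Ax)|\le\varepsilon_i(|x|+\kappa). \tag{3.16}$$
We have $x-J_rx=rAJ_rx$, and $J_r$ increases neither $|s|$ nor $\|x\|$. Hence
$$|L_i(J_rx)-L_i(x)|\le r\varepsilon_i(\|x\|+\kappa)\qquad\text{if }|s|\le a_i/2. \tag{3.17}$$

Given $a_i$, choose integers $n_i>m_i>i$ such that
$$\alpha_n+1/r_n\le a_i/i\quad\text{for all } n\ge m_i-1,\qquad\sum_{m_i\le n<n_i}\alpha_n\ge i.$$
Then choose $k_i$ large and $a_{i+1}<a_i/2$ small enough that
$$\varepsilon_i\Big(\frac i{a_i}+\sum_{m_i\le n<n_i}r_n\Big)\le\frac1i. \tag{3.18}$$
This defines $A$ independently of $u$, $\lambda$ and $x_1$.

Let $\{x_n\}$ satisfy (1.2) or (1.3). This sequence is bounded. For $n\ge m_i$, both $x_n$ and the point to which $J_{r_n}$ is applied have first coordinate $O(\alpha_{n-1}+\alpha_n+1/r_{n-1})=O(a_i/i)$. So (3.17) applies for large $i$, and in both schemes
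$$L_i(x_{n+1})=\big(1-(1-\lambda)\alpha_n\big)L_i(x_n)+\alpha_n\kappa u+O(r_n\varepsilon_i),\qquad m_i\le n<n_i.$$
By (3.18),
$$L_i(x_{n_i})=\frac{\kappa u}{1-\lambda}+O\big(\exp(-(1-\lambda)i)+1/i\big).$$
The first coordinate of $x_{n_i}$ tends to zero, so its coordinate $y_{k_i}$ tends to $\kappa u/(1-\lambda)$. Hence $e\ge\kappa|u|/(1-\lambda)$.

For (1.1) with $T=J_1$, take $t=a_i/i$. The points $x_t$ are bounded, and their first coordinate solves $s=t(u+\lambda s)+(1-t)s/2$, so it is $O(t)$. By (3.17),
$$t(1-\lambda)L_i(x_t)=t\kappa u+O(\varepsilon_i).$$
Since $\varepsilon_i/t\le1/i$, the same lower bound follows.

In all three cases $x^*=0$, and (3.10) gives the reverse inequality. □

## 4 Application to Nonexpansive Semigroups

A nonexpansive semigroup $\{T(t)\}_{t\ge0}$ on $C$ is *uniformly asymptotically regular* (u.a.r.) if, for each $h>0$, $\|T(h)T(t)x-T(t)x\|\to0$ as $t\to\infty$, uniformly on bounded subsets of $C$. Theorems 4.5 and 4.6 of [10] treat such semigroups under uniform smoothness, weak continuity of the duality mapping and a demicompactness assumption. The next theorem contains them.

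**Theorem 4.1** *Let $X$ be a smooth reflexive Banach space with Opial's condition. Let $\{T(t)\}$ be a u.a.r. nonexpansive semigroup on $C$ whose set $F$ of common fixed points is nonempty. Let $f$ be a Meir–Keeler contraction with modulus $\eta$, and assume (C1) and (C2). Then both schemes (3.1), with $T_n=T(r_n)$, satisfy (3.2).*

*In the setting of (1.5), if $\|\cdot\|$ has the uniform Opial property, they satisfy (3.10). For all $1<p<\infty$, all $K>1$ and all such parameters, equality in (3.10) is attained with $f(x^*)\ne x^*$.*

*Proof* Uniform asymptotic regularity and Lemma 2.2 give (Z). The upper bounds follow from Theorem 3.1 and Lemma 2.5(iii).

For equality, take the norm and operator of Theorem 3.4, and let $T(t)$ be the flow of $\dot x=-Ax$. It is nonexpansive, $F=\{0\}$, and
$$T(t)(s,y)=\Big(e^{-t}s,\ e^{-tD}y+\kappa\int_0^te^{-(t-\tau)D}\gamma(e^{-\tau}s)\,d\tau\Big).$$
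We have $|De^{-tD}|\le2/(1+t)$ and $|\gamma(s)|\le|s|$. Thus $AT(t)x\to0$ uniformly on bounded sets, and the semigroup is u.a.r.

Integrating (3.16) along the flow gives (3.17) with $T(r)$ in place of $J_r$. Also, $T(r)$ multiplies the first coordinate by $e^{-r}\le1/r$. Step 3 of the proof of Theorem 3.4 therefore applies to both schemes without change. □

## 5 Application to Weak Convergence and Nonsmooth Norms

In both examples below, $T=J_1$ and $f\equiv u$ is constant. Then (1.1) has the solution $x_t=tu+(1-t)J_{1/t}u$.

The first example shows that Theorem 3.2 cannot be supplemented by weak convergence.

**Theorem 5.1** *For all $1<p<\infty$ and $K>1$, there is a Fréchet differentiable norm on $\ell_p$, satisfying (1.5) and the uniform Opial property, for which some net (1.1) has two distinct weak cluster points as $t\to0$.*

*Proof* Give $\mathbb R\times\ell_p$ the norm $(|\tau|^p+\|x\|^p)^{1/p}$, with $\|\cdot\|$ as in (3.12). It has the stated properties by Step 1 of the proof of Theorem 3.4. Take $A$ from (3.13) with $k_i=i^2$ and $a_i=2^{-i(i-1)}$. On $C=[-1,1]\times\ell_p$, define
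$$\tilde A(\tau,s,y)=\Big(\beta\sum_k2^{-k}|y_k|^p\big(\tau-(-1)^k\big),\ A(s,y)\Big),\qquad\beta=\tfrac14(2p)^{-p}.$$

Let $\tau,\tau',c\in[-1,1]$ and $a,a'\in\mathbb R$. By symmetry assume $|a|\ge|a'|$, and put $w=|a||\tau-\tau'|$. Then
$$\begin{aligned}&\big(|a|^p(\tau-c)-|a'|^p(\tau'-c)\big)\,|\tau-\tau'|^{p-1}\operatorname{sgn}(\tau-\tau')\\&\qquad\ge w^p-2p|a-a'|w^{p-1}\ge-(2p)^p|a-a'|^p.\end{aligned}$$
Summing with weights $\beta2^{-k}$ and adding (3.14) shows that $\tilde A$ is accretive.

Its resolvent acts on $(s,y)$ by (3.15) and replaces $\tau$ by a convex combination of $\tau$, $1$ and $-1$. So the range condition holds, and $\tilde A^{-1}0=[-1,1]\times\{0\}$.

Take $u=(0,1,0)$ and $r=2^{i^2}$. By (3.15), the resolvent of $\tilde A$ at $u$ has $s=o(1)$ and $y=(\kappa/2+o(1))e_{k_i}$. Its first coordinate solves $\tau+\beta|y|^p(\tau-(-1)^i)=0$. Along even and odd $i$, we obtain the two weak limits $(\pm\tau_0,0,0)$, where
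$$\tau_0=\frac{\beta(\kappa/2)^p}{1+\beta(\kappa/2)^p}>0.\qquad\square$$

The second example shows that without smoothness the error need not tend to zero as $K\to1$. It embeds a planar counterexample of the kind discussed in [11].

**Example 5.2** Let $X$ be the $\ell_p$-sum of the planes $\ell^2_{1+1/m}$, $m\ge1$. This space is reflexive. Its duality mapping with gauge $t^{p-1}$ acts continuously in each summand and is bounded on bounded sets, so it is weakly continuous.

Replace the norm of the $m$th plane by the $\ell_1$ norm. The new norm satisfies (1.5) with $K=2^{1/(m+1)}$. As an $\ell_p$-sum of finite-dimensional spaces, the new space has the uniform Opial property.

Let $C$ be that plane. Define a real $1$-Lipschitz function $\gamma$ as in Theorem 3.4, with $(-1)^i$ in place of $e_{k_i}$ and with $a_{i+1}/a_i\to0$. The operator $A(s,y)=(s,-\gamma(s))$ is accretive, because $(1+r)|s|+|y-rg|\ge|s|+|y|$ whenever $|g|\le|s|$. For $u=(1,0)$,
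$$J_ru=\big(s,\ (1-s)\gamma(s)/s\big),\qquad s=1/(1+r).$$
Taking $s=a_i/2$ gives the cluster points $(0,1)$ and $(0,-1)$. Thus $\limsup_{t\to0}\|x_t-z\|\ge1$ for every $z$, although $\operatorname{dist}(u,A^{-1}0)=1$ and $K\to1$ as $m\to\infty$.
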